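# A Gram–Schmidt Proof of Polynomial-time $L_1$-subspace Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markopoulos, Karystinos, and Pados showed that, in fixed dimension, the $K$ maximum-$L_1$-projection principal components of a rank-$d$ matrix of $N$ samples can be computed exactly in time $\mathcal O(N^{dK-K+1})$. We give a short, self-contained proof. It rests on one observation: if Gram–Schmidt always pivots on the residual most nearly orthogonal to a vector $\mathbf r$, then no residual changes sides with respect to $\mathbf r$ before it vanishes. The proof uses no hyperplane arrangements, linear programming, or perturbation, and it treats all ranks and all degenerate data alike. The resulting algorithm is parallelizable and needs linear space. For $d\ge2$, an optional sorting step lowers the time to $\mathcal O(N^{d-1}\log N)$ for $K=1$ and $\mathcal O(N^{dK-K})$ for $K\geq2$, still in linear space.

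## I. Introduction

Principal components that maximize the $L_1$ norm of the projected data are used in place of the usual $L_2$ components when the data may contain outliers. They are harder to compute. The common iterative methods [2]–[4] may stop at a suboptimal point, and the problem is NP-hard when the dimension is part of the input [5], [1].

In fixed dimension the problem is tractable. The main theorem of Markopoulos, Karystinos, and Pados [1, Propositions 3 and 5] states that $K$ jointly optimal components of a rank-$d$ matrix of $N$ samples can be found in time $\mathcal O(N^{dK-K+1})$. Its proof has two parts. The easy part reduces the problem to a search over binary vectors. The substantial part lists $\mathcal O(N^{d-1})$ binary vectors that suffice for this search. That part is carried out by examining the cells and vertices of an arrangement, or by importing a cell-enumeration algorithm from computational geometry.

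In this paper we keep the easy part, which we reprove, and replace the substantial part by one application of the Cauchy–Schwarz inequality. We run Gram–Schmidt on the samples and record the sign of the last nonzero coefficient of each sample. A run costs $\mathcal O(N)$, there are at most $2(2N)^{d-1}$ ways to choose the signed pivots, and the runs produce all the binary vectors that are needed. The complete proof of the theorem consists of Propositions 2–4.

Section II fixes the problem and the cost model. Section III treats one component, reviews the earlier proofs, and gives the new argument. Section IV treats any number of components. Section V works two small examples, and Section VI concludes.

## II. Problem Statement

Let $\mathbf X=[\mathbf x_1\ \cdots\ \mathbf x_N]\in\mathbb R^{D\times N}$ have rank $d\ge1$, and let $1\le K\le D$. We seek

$$
\mathbf R_{L_1}\in\operatorname*{arg\,max}_{\mathbf R\in\mathbb R^{D\times K},\ \mathbf R^T\mathbf R=\mathbf I_K}\|\mathbf X^T\mathbf R\|_1, \tag{1}
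$$

where $\|\cdot\|_1$ is the sum of the absolute values of the entries. The samples may be zero, repeated, or linearly dependent in any way. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_*$ for the sum of the singular values, and we set $\operatorname{sgn}(0)=1$.

As in [1], $D$ is fixed and computation is exact. An arithmetic operation, a comparison, a square root, or the singular-value decomposition (SVD) of a $D\times K$ matrix costs $\mathcal O(1)$.

For all $\mathbf r\in\mathbb R^D$ and $\mathbf b\in\{\pm1\}^N$,

$$
\mathbf r^T\mathbf X\mathbf b=\sum_{n=1}^N b_n\,\mathbf x_n^T\mathbf r\le\|\mathbf X^T\mathbf r\|_1. \tag{2}
$$

Equality holds exactly when $b_n=\operatorname{sgn}(\mathbf x_n^T\mathbf r)$ for every $n$ with $\mathbf x_n^T\mathbf r\ne0$. In that case we say that $\mathbf b$ *matches* $\mathbf r$. A set $\mathcal S\subseteq\{\pm1\}^N$ is *sufficient* if every $\mathbf r\in\mathbb R^D$ is matched by some $\mathbf b\in\mathcal S$.

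## III. The $L_1$-norm Principal Component

### A. Reduction to a Search over Binary Vectors

The following reduction appears in [1], [5] with $\mathcal S=\{\pm1\}^N$, where it gives an exhaustive search over $2^N$ vectors.

*Proposition 1:* Let $\mathcal S$ be sufficient, and let $\mathbf b_{\rm opt}$ maximize $\|\mathbf X\mathbf b\|_2$ over $\mathcal S$. Then $\mathbf r_{L_1}=\mathbf X\mathbf b_{\rm opt}/\|\mathbf X\mathbf b_{\rm opt}\|_2$ solves (1) for $K=1$.

*Proof:* If $\mathbf b\in\mathcal S$ matches a unit vector $\mathbf r$, then $\|\mathbf X^T\mathbf r\|_1=\mathbf r^T\mathbf X\mathbf b\le\|\mathbf X\mathbf b_{\rm opt}\|_2$. In particular $\mathbf X\mathbf b_{\rm opt}\neq\mathbf 0$, since $\mathbf X\ne\mathbf 0$. By (2), $\mathbf r_{L_1}$ attains this bound. ∎

It remains to list a small sufficient set quickly.

### B. Existing Approaches in Literature

The hyperplanes $\mathbf x_n^T\mathbf r=0$ cut space into cells, and the sign vectors of these cells form a sufficient set. We know of three kinds of argument for listing them.

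*1) Visiting vertices.* The proof in [1], which builds on Karystinos and Liavas [6], factors $\mathbf X^T\mathbf X$, passes to spherical coordinates, and attaches each cell to a vertex where $d-1$ hypersurfaces meet. It then resolves the $d-1$ signs that are undetermined at that vertex. When more than $d-1$ hypersurfaces pass through a vertex, more signs are undetermined and a further argument is needed (see Example 2).

*2) General cell enumeration.* The cells correspond to the vertices of a zonotope [7], [8]. They can be listed by constructing the arrangement incrementally [9] or by reverse search [10], [11]. A proof along these lines rests on the correctness and running-time analysis of those algorithms.

*3) Recursion on the dimension.* Projecting the samples orthogonally to one of them is an old device. It appears in Cover's count of linear dichotomies [12], in Johnson and Preparata's densest-hemisphere algorithm [13], and in Dyckerhoff and Mozharovskyi's halfspace-depth algorithms [14], which allow degenerate data. Ben-Ameur and Neto [15] give a recursive algorithm for fixed-rank binary quadratic optimization. The usual geometric justification for such a recursion is that a generic direction can be moved to a facet of its cell, and that this facet is a cell in one dimension less.

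The third approach is the closest to ours, and the branching pattern below comes from it. Our contribution is the proof of correctness, in which $\mathbf r$ is arbitrary and never moves, and an explicit pivot rule names a successful branch. The rule is suggested by the familiar fact that the hyperplane nearest to an interior point of a cell bounds that cell, but the proof does not use this fact.

### C. Exact Computation by Gram–Schmidt Pivoting

Consider the procedure of Fig. 1. A *run* is an execution with one particular sequence of pivots. The final value of $b_n$ is the one written in the round in which the residual $\mathbf y_n$ vanishes.

> **Signed Gram–Schmidt**
>
> **Input:** $\mathbf X$. Set $\mathbf y_n\leftarrow\mathbf x_n$ and $b_n\leftarrow1$ for all $n$.
>
> While some $\mathbf y_n\neq\mathbf 0$, perform a round:
>
> 1. Choose a pivot $\mathbf u\in\{\pm\mathbf y_n/\|\mathbf y_n\|_2:\ \mathbf y_n\ne\mathbf 0\}$.
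> 2. For each $n$ with $\mathbf y_n\neq\mathbf 0$, set $b_n\leftarrow\operatorname{sgn}(\mathbf u^T\mathbf y_n)$ and then $\mathbf y_n\leftarrow\mathbf y_n-(\mathbf u^T\mathbf y_n)\mathbf u$.
>
> **Output:** $\mathbf b$.

*Fig. 1. Generation of one binary candidate.*

*Proposition 2:* There are at most $2(2N)^{d-1}$ runs, each takes time and space $\mathcal O(N)$, and their outputs form a sufficient set.

*Proof:* A round projects the span of the residuals along one of its own nonzero vectors, so it lowers the dimension of that span by one. Hence there are $d$ rounds, each of cost $\mathcal O(N)$. Every round offers at most $2N$ pivots. The last offers only two, because the residuals then span a line. This proves the first two claims.

Now fix $\mathbf r\in\mathbb R^D$. The available pivots come in opposite pairs, so in every round we may **choose the pivot with the smallest nonnegative value of $\mathbf u^T\mathbf r$**, breaking ties arbitrarily. Let $\mathbf y$ be a current residual with $\mathbf y^T\mathbf r\ne0$, and let $\mathbf y'=\mathbf y-(\mathbf u^T\mathbf y)\mathbf u$ be its update. Since $\pm\mathbf y/\|\mathbf y\|_2$ were available pivots, $0\le\mathbf u^T\mathbf r\le|\mathbf y^T\mathbf r|/\|\mathbf y\|_2$.

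If $\mathbf y'\ne\mathbf 0$, then $\mathbf y$ is not parallel to $\mathbf u$, and the strict Cauchy–Schwarz inequality gives

$$
|\mathbf y^T\mathbf r-\mathbf y'^T\mathbf r|
=|\mathbf u^T\mathbf y|\;\mathbf u^T\mathbf r
\le\frac{|\mathbf u^T\mathbf y|}{\|\mathbf y\|_2}\,|\mathbf y^T\mathbf r|
<|\mathbf y^T\mathbf r|. \tag{3}
$$

So $\mathbf y'^T\mathbf r$ is nonzero and has the sign of $\mathbf y^T\mathbf r$.

If $\mathbf y'=\mathbf 0$, then $\mathbf y^T\mathbf r=(\mathbf u^T\mathbf y)(\mathbf u^T\mathbf r)$ with $\mathbf u^T\mathbf r>0$. So the bit written in this round is $\operatorname{sgn}(\mathbf y^T\mathbf r)$.

Thus, whenever $\mathbf x_n^T\mathbf r\neq0$, the product $\mathbf y_n^T\mathbf r$ keeps its initial sign until $\mathbf y_n$ vanishes, and that sign is then stored in $b_n$. The output matches $\mathbf r$. ∎

To list the runs, loop over the $2(2N)^{d-1}$ *labels* that consist of $d-1$ signed indices and one final sign. The signed indices name the first $d-1$ pivots. The final sign is applied to the first nonzero residual of the last round. A label that names a zero residual is discarded.

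By Propositions 1 and 2, keeping the output with the largest $\|\mathbf X\mathbf b\|_2$ gives the $L_1$ principal component in time $\mathcal O(N^d)$ and space $\mathcal O(N)$.

## IV. Multiple $L_1$-norm Principal Components

### A. Reduction to a Search over Binary Matrices

The next reduction, including the idea of drawing all $K$ columns from the same set, is due to [1]. Its proof uses the classical orthogonal Procrustes argument [16]. We write $\mathcal S^K$ for the set of $N\times K$ matrices whose columns lie in $\mathcal S$.

*Proposition 3:* Let $\mathcal S$ be sufficient, and let $\mathbf B_{\rm opt}$ maximize $\|\mathbf X\mathbf B\|_*$ over $\mathcal S^K$. Let $\mathbf X\mathbf B_{\rm opt}=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be an SVD with $\mathbf U\in\mathbb R^{D\times K}$ and $\mathbf V\in\mathbb R^{K\times K}$, zero singular values being allowed. Then $\mathbf R_{L_1}=\mathbf U\mathbf V^T$ solves (1), and the optimal value is $\|\mathbf X\mathbf B_{\rm opt}\|_*$.

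*Proof:* Let $\mathbf R$ be feasible. For any $D\times K$ matrix with SVD $\mathbf A=\sum_k\sigma_k\mathbf u_k\mathbf v_k^T$, we have $\operatorname{tr}(\mathbf R^T\mathbf A)=\sum_k\sigma_k\mathbf u_k^T\mathbf R\mathbf v_k\le\|\mathbf A\|_*$. Equality holds for the feasible matrix $\mathbf R=\sum_k\mathbf u_k\mathbf v_k^T$.

Choose $\mathbf B\in\mathcal S^K$ whose columns match those of $\mathbf R$. Then

$$
\|\mathbf X^T\mathbf R\|_1=\operatorname{tr}(\mathbf R^T\mathbf X\mathbf B)\le\|\mathbf X\mathbf B\|_*\le\|\mathbf X\mathbf B_{\rm opt}\|_*=\operatorname{tr}(\mathbf R_{L_1}^T\mathbf X\mathbf B_{\rm opt})\le\|\mathbf X^T\mathbf R_{L_1}\|_1,
$$

where the last step is (2) applied to each column. So $\mathbf R_{L_1}$ is optimal, and taking $\mathbf R=\mathbf R_{L_1}$ gives the value. ∎

With $\mathcal S=\{\pm1\}^N$, this is the exhaustive search over $2^{NK}$ matrices that [1] uses when $N<D$.

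### B. Exact Computation in Polynomial Time

The main theorem of [1] now follows.

*Proposition 4 (main theorem):* Fix $D$. For every $\mathbf X\in\mathbb R^{D\times N}$ of rank $d\geq 1$ and every $1\le K\le D$, problem (1) can be solved exactly in time $\mathcal O(N^{dK-K+1})$ and space $\mathcal O(N)$.

*Proof:* Loop over the $\mathcal O(N^{(d-1)K})$ $K$-tuples of labels. For each tuple, execute the $K$ runs, take their outputs as the columns of $\mathbf B$, and evaluate $\|\mathbf X\mathbf B\|_*$. This costs $\mathcal O(N)$ per tuple. Store only the best $\mathbf B$ found so far. By Propositions 2 and 3, one SVD of the final $\mathbf X\mathbf B$ gives a solution of (1). ∎

The tuples are processed independently, so the search can be divided among processors, as in [1].

### C. Faster Computation by Sorting

This subsection is not needed for the theorem. For $d=2$ and $K=1$, [1] obtains time $\mathcal O(N\log N)$ by the angular sweep of [17]. The same sweep can replace the last two rounds of Fig. 1 for any $d\ge2$, much as the recursions of [13], [14] end in the plane.

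*Proposition 5:* For fixed $D$ and $d\ge2$, problem (1) can be solved in space $\mathcal O(N)$ and in time $\mathcal O(N^{d-1}\log N)$ if $K=1$, or $\mathcal O(N^{dK-K})$ if $K\ge2$.

*Proof:* Stop each run after $d-2$ rounds. There are at most $(2N)^{d-2}$ such partial runs. In each, the $M\le N$ nonzero residuals span a plane. In orthonormal coordinates of this plane, write them as

$$
\mathbf y_n=\epsilon_n\|\mathbf y_n\|_2\,(\cos\theta_n,\sin\theta_n),\qquad \epsilon_n=\pm1,\quad\theta_n\in[0,\pi).
$$

Sort them by $\theta_n$; each comparison is the sign of a $2\times2$ determinant. For $s=\pm1$ and $0\le t\le M$, set $b_n=s\epsilon_n$ on the first $t$ of them and $b_n=-s\epsilon_n$ on the other $M-t$. Keep the bits of the zero residuals. Call these $2M+2$ binary vectors a *batch*.

The union of the batches is sufficient. Indeed, given $\mathbf r$, choose the first $d-2$ pivots as in the proof of Proposition 2. For each $n$ with $\mathbf x_n^T\mathbf r\ne0$, either $\mathbf y_n=\mathbf 0$ and $b_n$ is already correct, or $\mathbf y_n^T\mathbf r$ is nonzero with the sign of $\mathbf x_n^T\mathbf r$. Moreover, $\epsilon_n\mathbf y_n^T\mathbf r=\|\mathbf y_n\|_2\,g(\theta_n)$ for a function $g(\theta)=\alpha\cos\theta+\beta\sin\theta$ that does not depend on $n$. Such a function changes sign at most once on $[0,\pi)$. Hence some pair $(s,t)$ gives a vector that matches $\mathbf r$.

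Increasing $t$ by one flips one bit, so after sorting, all the vectors $\mathbf X\mathbf b$ of a batch can be computed in total time and space $\mathcal O(N)$. For each $K$-tuple of partial runs, build these $K$ lists and evaluate the $\mathcal O(N^K)$ resulting nuclear norms at cost $\mathcal O(1)$ each. Store only the pivot choices and pairs $(s,t)$ of the best matrix, and apply Proposition 3 at the end. The total time is $\mathcal O\big(N^{(d-2)K}(N\log N+N^K)\big)$. ∎

For $K=1$, this time bound is not new. As noted in [1], time $\mathcal O(N^{d-1}\log N)$ follows from [15], and time $\mathcal O(N^{d-1})$ for $d\geq3$ follows from [9], in both cases with a space bound of order $N^{d-1}$.

## V. Illustrations

### Example 1 - One Run

Take $\mathbf x_1=(1,0,0)^T$, $\mathbf x_2=(0,1,0)^T$, $\mathbf x_3=(1,-1,0)^T$, $\mathbf x_4=(1,1,-1)^T$, and $\mathbf r=(1,3,9)^T$. The first three samples are linearly dependent. With $\mathbf e_i$ the standard basis vectors, the pivot rule of Proposition 2 proceeds as follows.

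| Round | $\mathbf y_1^T\mathbf r$ | $\mathbf y_2^T\mathbf r$ | $\mathbf y_3^T\mathbf r$ | $\mathbf y_4^T\mathbf r$ | Pivot | Bits made final |
|---|---|---|---|---|---|---|
| 1 | $1$ | $3$ | $-2$ | $-5$ | $\mathbf e_1$ | $b_1=1$ |
| 2 | | $3$ | $-3$ | $-6$ | $\mathbf e_2$ | $b_2=1,\ b_3=-1$ |
| 3 | | | | $-9$ | $\mathbf e_3$ | $b_4=-1$ |

No column changes sign, and the output is $\operatorname{sgn}(\mathbf X^T\mathbf r)$.

### Example 2 - Repeated Samples

Let $\mathbf X=[\mathbf e_1,\mathbf e_1,-\mathbf e_1,-\mathbf e_1,\mathbf e_2,\mathbf e_2,-\mathbf e_2,-\mathbf e_2]\in\mathbb R^{2\times8}$ and $K=1$. The optimal value is $4\sqrt2$, and every optimal $\mathbf b$ has two entries of each sign in each block of four.

At each vertex of the arrangement, a whole block of four signs is undetermined. A vertex rule that resolves only $d-1=1$ of them, and gives the other three a common default value, misses every optimal $\mathbf b$. In Fig. 1, the pivots $\mathbf e_1,\mathbf e_2$ return the optimal vector $(1,1,-1,-1,1,1,-1,-1)^T$ with no special treatment.

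## VI. Conclusions

The $\mathcal O(N^{dK-K+1})$ bound for exact $L_1$ principal components follows from the Procrustes argument, a count of Gram–Schmidt pivots, and inequality (3). The proof covers arbitrary data and retains linear space. Its price is some repeated work: different runs may return the same vector, so the constant that depends on $d$ and $K$ is larger than in an enumeration without repetitions. As in [1], the bounds refer to exact arithmetic.
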